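# Minimax regret for the Conditional Value-at-Risk of results pooled over cohorts of farmers

Claude

*Autonomous unpublished manuscript*

## Abstract

Participatory field trials are often divided into cohorts, for instance by soil type. Gautron et al. (2022) score such a trial by the Conditional Value-at-Risk (CVaR) of the results of all farmers, and run a separate bandit algorithm in each cohort. We determine how well this pooled objective can be optimized. We consider $C$ cohorts of equal size, a known horizon of $T$ seasons, $M$ trials per cohort and independent rewards in $[0,1]$. The number of practices and the level $\alpha\in(0,1)$ are fixed. With two or more cohorts, every strategy that treats them separately has a worst-case regret per trial bounded away from zero. When cohorts share their results, the minimax regret per trial is of order

$$\frac1T+\frac1{\sqrt M}+\Big[M\log\Big(2+\frac{C}{\log 2M}\Big)\Big]^{-1/3}.$$

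When researchers may also choose the order in which cohorts take part, with the same totals, the last term becomes $(CM)^{-1/3}$ up to a power of $\log 2M$. The main lower bound uses a construction in which $L$ cohorts produce $2^L$ competing risk thresholds.

## 1 Introduction

Farmers who take part in a trial bear the losses caused by poor recommendations, and they care most about bad harvests. Gautron et al. (2022) modelled this situation as a batched bandit problem. Their objective is the expected CVaR of all results obtained by all farmers. Their strategy runs one copy of the `BCB` algorithm on each soil type, and their theorem bounds a proxy, the sum of the CVaR gaps within one cohort. This leaves open what can be guaranteed for the objective itself.

For a single cohort, Cassel et al. (2018) gave instance-dependent guarantees for the CVaR of the collected rewards. For the mean-variance of the collected rewards, Sani et al. (2012) and Vakili and Zhao (2016) showed that the worst-case regret per round is of order $T^{-1/3}$, because a mixture of two good options can be bad. With contexts, the CVaR of a whole population has been optimized offline (Qi et al., 2023; Fan et al., 2025). Square-root regret is also known when each successive policy is scored by its own CVaR (Wang et al., 2023). In these contextual settings, results obtained under different policies are never pooled. We know of no minimax result for the pooled objective with several cohorts.

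This paper gives the minimax regret up to a constant factor, for every number of equally sized cohorts, every batch size and every known horizon. Rewards are bounded and independent, and the constant depends on the number of practices and on $\alpha$.

The cohorts have to agree on one number, the threshold below which a result counts as bad. One might expect the data of $C$ cohorts to settle this number $C$ times faster. We show that the gain is only logarithmic in $C$ when all cohorts take part at the same pace, and that it is bounded once the number of trials is exponential in $C$. The full gain is recovered, up to logarithms, when some cohorts can be called before others.

## 2 Methods

### 2.1 Pooled identification problem

There are $K\ge2$ practices and $C\ge1$ cohorts. Practice $k$ in cohort $c$ has an unknown reward distribution $\nu^c_k$ on $[0,1]$. In each of $T$ seasons, every cohort supplies $n$ volunteers. Each volunteer is assigned a practice, and the rewards are observed at the end of the season. Given the past and the assignments, these rewards are independent. Each cohort thus runs $M=nT$ trials. Strategies may be randomized and may depend on $T$.

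We fix $\alpha\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$ and $\alpha$. Logarithms are natural unless a base is shown.

**Performance indicator.** Let $Y$ have law $\nu$ and distribution function $F_\nu$. The formula of Rockafellar and Uryasev (2000) reads

$$\mathrm{CVaR}_\alpha(\nu)=\frac1\alpha\max_{q\in[0,1]}\Phi_\nu(q),\qquad \Phi_\nu(q)=\mathbb E\min(Y,q)-(1-\alpha)q=\int_0^q\big(\alpha-F_\nu(x)\big)\,dx. \tag{1}$$

Let $\mathcal Y_T$ be the empirical distribution of all $CM$ rewards. As in Gautron et al. (2022), the objective is $\mathbb E[\mathrm{CVaR}_\alpha(\mathcal Y_T)]$.

**Benchmark and regret.** Define

$$\mu_{ck}(q)=\mathbb E_{Y\sim\nu^c_k}\min(Y,q),\qquad v_c(q)=\max_k\mu_{ck}(q),\qquad V(q)=\frac1C\sum_c v_c(q)-(1-\alpha)q .$$

Exchanging two maxima shows that the best assignment $\pi$ of practices to cohorts has value

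$$\mathrm{OPT}=\max_\pi \mathrm{CVaR}_\alpha\Big(\frac1C\sum_c\nu^c_{\pi(c)}\Big)=\frac1\alpha\max_qV(q). \tag{2}$$

Every cohort should therefore maximize its mean reward truncated at a common threshold $q$. This representation also underlies the offline work cited above. The regret of a strategy is

$$r=\mathrm{OPT}-\mathbb E[\mathrm{CVaR}_\alpha(\mathcal Y_T)].$$

By Jensen's inequality, always using the best assignment gives $r\le0$. By inequality (7) below, no strategy has $r<-1/(2\alpha\sqrt{CM})$, even if it knows the distributions.

### 2.2 Identification strategies

We compare three nested classes.

- **Independent strategies.** The assignments in a cohort depend only on the results of that cohort and on a random seed, which may be shared. Running `BCB` or Explore-Then-Commit on each soil gives such a strategy.
- **Coordinated strategies.** The assignments may depend on all past results.
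- **Scheduled strategies.** The researchers also choose the cohorts from which the $nC$ volunteers of each season come. Every cohort must still run exactly $M$ trials in total, so the benchmark is unchanged.

We write $r_{\rm ind}\ge r_{\rm co}\ge r_{\rm sch}$ for the minimax regrets of these classes, the worst case being over all instances. Both of our upper bounds use the following scheme.

> **Algorithm 1.** Commit to a threshold, then learn the practices.
>
> 1. Run an exploration plan with $e_c$ trials in cohort $c$.
> 2. Compute estimates $\hat v_c(q)$ for $q$ in the grid $\Gamma=\{0,1/M,\dots,1\}$.
> 3. Choose $\hat q\in\Gamma$ that maximizes $\frac1C\sum_c\hat v_c(q)-(1-\alpha)q$.
> 4. In the remaining seasons, run a risk-neutral bandit algorithm in each cohort on the rewards $\min(Y,\hat q)$.

The plans and estimates are specified in Supplementary Section A.

## 3 Results

The upper bounds are proved in Supplementary Section A, and the lower bounds in Section B.

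### 3.1 Independent strategies

Giving each cohort its own best practice can be far from optimal. Take $\alpha=30\%$ and ten cohorts, seven of which always obtain reward 1. In the other three, the first practice gives a small constant $\eta>0$. The second gives 1 with probability $0.7$ and 0 otherwise. Within these cohorts the two CVaRs are $\eta$ and $0$, so the first practice is preferred. The pooled CVaR is $\eta$ with the first practice and $0.7$ with the second.

No other rule applied cohort by cohort removes the problem.

**Proposition 1.** *For all $C\ge2$ and $n,T\ge1$, we have $r_{\rm ind}\asymp1$.*

### 3.2 Coordinated strategies

**Theorem 2.** *Fix $K\ge2$ and $\alpha\in(0,1)$. For all $C,n,T\ge1$, with $M=nT$,*

$$r_{\rm co}\asymp\frac1T+\frac1{\sqrt M}+\frac1{(M\lambda)^{1/3}},\qquad\text{where }\lambda=\log\Big(2+\frac{C}{\log 2M}\Big).$$

The first term is the cost of the first season. The second is the usual cost of learning the best practice in each cohort. The third is the cost of choosing the common threshold.

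For example, let $n=1$ and let $T$ grow. The regret is of order $T^{-1/3}$ when $C\le\log T$, of order $(T\log\log T)^{-1/3}$ when $C=\lceil\log^2T\rceil$, and of order $(T\log T)^{-1/3}$ when $C=T$. It is of order $T^{-1/2}$ only when $\log C\gtrsim\sqrt T$.

### 3.3 Scheduled strategies

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$\frac1T+\frac1{\sqrt M}+\frac1{(CM)^{1/3}}\ \lesssim\ r_{\rm sch}\ \lesssim\ \frac1T+\frac1{\sqrt M}+\frac{\log^{3/2}(2M)}{(CM)^{1/3}}.$$

For $n=1$ and $C=T\ge2$, all three rates are determined up to constants:

| Strategies | Independent | Coordinated | Scheduled |
|---|---|---|---|
| Minimax regret | $1$ | $(T\log T)^{-1/3}$ | $T^{-1/2}$ |

## 4 Discussion

### 4.1 Benefits from coordinating and scheduling the cohorts

**Practical perspective.** Even when the results on one soil say nothing about the yields on another, they help determine which of those yields belong to the worst fraction of the population. This is why cohorts must exchange information. The exchange can be brief: in Algorithm 1, the cohorts work separately once they have received $\hat q$.

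Scheduling helps for a different reason. A cohort served under the wrong threshold produces results that stay in the pool. When all cohorts advance together, such results accumulate everywhere while the researchers wait for precise data. A schedule lets them study a few cohorts precisely before most others have run many trials.

**Theoretical perspective.** The exponent $1/3$ comes from the trade-off between deciding early and deciding correctly, as in Vakili and Zhao (2016). Comparing two thresholds amounts to estimating an average of maxima. For this we use polynomial approximation and moment matching, due to Lepski et al. (1999) and Cai and Low (2011). Kong et al. (2020) and Lee et al. (2023) showed, in linear contextual bandits, that an optimal value can be cheaper to estimate than an optimal policy. The latter also approximate the maximum by a polynomial.

These tools suggest the value $\lambda=\log C$, which Theorem 2 shows to be wrong for long trials. The new ingredient is Lemma 8, which lets $L$ cohorts with two practices each sustain $2^L$ nearly tied thresholds. We hide one good threshold among them and apply the second moment method (Ingster and Suslina, 2003). It follows that the $\log M$ produced by a union bound over thresholds cannot be removed from $\lambda$.

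The schedule in Theorem 3 is a randomized multilevel Monte Carlo design (Giles, 2008; Rhee and Glynn, 2015). Multilevel methods were applied to expected maxima by Giles and Goda (2019). Shahverdikondori et al. (2026) study the benefit of choosing contexts for simple regret with mean rewards. In our problem the number of trials per context is fixed, and the gain comes from their order alone.

### 4.2 Choice of the objective

Our results concern the pooled objective. If the goal is instead the CVaR of each cohort taken separately, Proposition 1 does not apply. The results also do not bear on the simulations of Gautron et al. (2022), which compare particular strategies on one instance.

### 4.3 Limits and possible improvements

We have not determined the dependence on $K$ and $\alpha$. The constants are not optimized, and the factor $\lambda$ has no numerical importance for a trial with seven soils. We assumed a known horizon and equal numbers of volunteers per cohort, whereas these numbers are random and unequal in the original study. The lower bounds apply to strategies that do not know the horizon, but the upper bounds use it.

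## 5 Conclusion

For equal cohorts, bounded independent rewards, a known horizon and fixed $K$ and $\alpha$, we found the order of the minimax regret for the pooled CVaR. Separate algorithms in each cohort cannot make this regret vanish. Committing to one shared threshold is optimal up to a constant factor. With many cohorts, control over the order of participation can reduce the regret by a further polynomial factor.

---

# Supplementary Materials

## A Algorithms and upper bounds

Since $r\le1$, we may assume in this section that $M\ge(4K)^3$.

### A.1 Details about Algorithm 1

Write

$$\mathrm{err}=\max_{q\in\Gamma}\Big|\frac1C\sum_c\big(\hat v_c(q)-v_c(q)\big)\Big|.$$

**Lemma 4.** *Suppose that the plan is drawn before the first season and that $e_c\le M$ for all $c$. Then Algorithm 1 can be run as a scheduled strategy with*

$$r\lesssim\mathbb E[\mathrm{err}]+\frac{\mathbb E\sum_ce_c}{CM}+\frac1T+\frac1{\sqrt M}.$$

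*If all the $e_c$ are equal, it can be run as a coordinated strategy.*

*Proof.* Run the plan in the first $\tau=\lceil\sum_ce_c/(nC)\rceil$ seasons, filling spare places within the quotas. List the remaining trials cohort by cohort, and deal them cyclically to the remaining seasons. Each season receives $nC$ trials. If $\tau\le T/2$, each cohort has at most $2n$ trials in each of these seasons. If the $e_c$ are equal, we explore with $n$ trials per cohort and season, and the cyclic dealing preserves this.

For step 4 we use MOSS. Its expected sum of gaps over $M$ rounds, with rewards in $[0,1]$, is at most $49\sqrt{KM}$ (Audibert and Bubeck, 2009). We adapt it to batches with the queues of Joulani et al. (2013).

Each cohort keeps, for each practice, a queue of unused truncated rewards from step 4. Before a season, MOSS is fed from the queues until it requests a practice whose queue is empty. That practice is given to all the cohort's volunteers for the season. The rewards consumed form an initial segment of an ordinary $M$-round run of MOSS. If $\tau\le T/2$, no queue ever holds more than $2n$ rewards. In that case the expected sum of gaps in the cohort, given the exploration phase, is at most $49\sqrt{KM}+2Kn$.

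By (1), $\alpha\,\mathrm{CVaR}_\alpha(\mathcal Y_T)$ is at least the average of all rewards truncated at $\hat q$, minus $(1-\alpha)\hat q$. No trial falls short of $v_c(\hat q)$ by more than 1. We use this bound for the first $\tau$ seasons, and for all seasons if $\tau>T/2$. This gives

$$\alpha\,\mathbb E[\mathrm{CVaR}_\alpha(\mathcal Y_T)]\ge\mathbb E V(\hat q)-\frac{2\,\mathbb E\tau}T-49\sqrt{\frac KM}-\frac{2K}T .$$

Finally, $V$ is 1-Lipschitz, so $V(\hat q)\ge\max V-1/M-2\,\mathrm{err}$. The result follows from (2). ∎

We will use two standard bounds. First, estimate each $\mu_{ck}(q)$ by its empirical mean over $j$ rewards. Let $\eta_j$ be the largest error over $k$ and $q$ in one cohort. For each practice, the error is at most the $L^1$ distance between the empirical and true distribution functions. Hence

$$\mathbb E\eta_j^2\le\frac K{4j}. \tag{3}$$

The *plug-in estimate* of $v_c(q)$ is the largest of these empirical means. Its error is at most $\eta_j$.

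Second, let $\zeta_1,\dots,\zeta_C$ be independent random functions on $\Gamma$ with $\mathbb E\|\zeta_c\|_\infty^2\le s^2$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\Big\|\frac1C\sum_c(\zeta_c-\mathbb E\zeta_c)\Big\|_\infty\le2s\sqrt{\frac{2\log(2|\Gamma|)}C}\le4s\sqrt{\frac{\log2M}C}. \tag{4}$$

### A.2 Coordinated exploration

The next estimate has a smaller bias and a larger variance than the plug-in estimate. Averaging over cohorts then reduces the variance.

**Lemma 5.** *There is $A=A(K)\ge1$ with the following property. For all integers $1\le D\le m$, one can compute from $2m$ rewards of each practice an estimate $\hat v_c$ on $\Gamma$ such that*

$$\|\mathbb E\hat v_c-v_c\|_\infty\le\frac A{\sqrt{mD}},\qquad\mathbb E\|\hat v_c-v_c\|_\infty^2\le\frac{A^{2D}}m .$$

*Proof.* We use Jackson's theorem on the cube (Timan, 1963). There is $J=J(K)$ such that every function $h$ on $[-1,1]^K$ that is 1-Lipschitz for the sup norm lies within $J/D$ of a polynomial $P$ of total degree at most $D$. The polynomial is given by a bounded linear operator, so it depends measurably on $h$.

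If $|h|\le1$, then $|P|\le1+J$. In the tensor Chebyshev basis, $P$ then has at most $(D+1)^K$ coefficients, each of size at most $2^K(1+J)$. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Those of $P$ therefore sum to at most $B^D$, where $B=3\cdot4^K(1+J)$.

**Defining the estimate.** Fix $c$ and $q$, and drop them from the notation. Let $\tilde\mu\in\mathbb R^K$ be the empirical means from the first $m$ rewards of each practice. Put $\beta=\sqrt{\log(8B^2)}$ and $w=\beta\sqrt{D/m}$, and define

$$h(x)=\max_k\Big(\frac{\tilde\mu_k}w+x_k\Big)-\max_k\frac{\tilde\mu_k}w,\qquad x^*=\frac{\mu-\tilde\mu}w .$$

Then $v=\max_k\tilde\mu_k+wh(x^*)$. The function $h$ is 1-Lipschitz and vanishes at 0. Let $P$ be its polynomial approximation.

From the other $m$ rewards of each practice, form $D$ blocks of size $\lfloor m/D\rfloor\ge m/(2D)$. Subtract $\tilde\mu$ from the block means and divide by $w$. Given $\tilde\mu$, this yields independent vectors $X^{(1)},\dots,X^{(D)}$ with mean $x^*$ and coordinate variances at most 1.

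Replace each monomial $x_{k_1}\cdots x_{k_j}$ of $P$ by $X^{(1)}_{k_1}\cdots X^{(j)}_{k_j}$. The result $\hat P$ has conditional mean $P(x^*)$. Let $\hat P_H$ be $\hat P$ clipped to $[-H,H]$, where $H=(4B^2)^D$, and set

$$\hat v=\max_k\tilde\mu_k+w\hat P_H .$$

**Upper bounding the second moment.** For all $q$ at once, $|\hat v-v|\le\eta_m+wH$. By (3), the right side has $L^2$ norm at most $2wH$. This proves the second claim for $A$ large enough.

**Upper bounding the bias.** On the event $\|x^*\|_\infty\le1$, we have $\mathbb E[\hat P^2\mid\tilde\mu]\le(2B^2)^D$. Clipping then changes the conditional mean by at most $(2B^2)^D/H\le1/D$. The conditional bias of $\hat v$ on this event is thus at most $(J+1)w/D$.

By Hoeffding's inequality, the event fails with probability at most $2Ke^{-2\beta^2D}$. By Cauchy–Schwarz, its failure contributes at most

$$2wH\sqrt{2K}\,e^{-\beta^2D}=2\sqrt{2K}\,w\,2^{-D}$$

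to the bias. Since $2^{-D}\le1/D$ and $w/D=\beta/\sqrt{mD}$, the first claim follows. ∎

*Proof of the upper bound in Theorem 2.* Let $\lambda_0=4(1+\log A)$. If $\lambda<\lambda_0$, use the plug-in estimate with $\lceil M^{2/3}\rceil$ rewards per practice. Lemma 4 and (3) give $r\lesssim1/T+M^{-1/3}$, as required.

Otherwise, use Lemma 5 with

$$D=\min\big\{\lfloor\lambda/\lambda_0\rfloor,\lfloor\sqrt M\rfloor\big\},\qquad m=\lceil M^{2/3}D^{-1/3}\rceil .$$

Then $1\le D\le m$ and $e_c=2Km\le M$. Also

$$\frac C{\log2M}=e^\lambda-2\ge e^{\lambda/2}\ge(eA)^{2D}.$$

Applying (4) to $\hat v_c-v_c$ gives

$$\mathbb E[\mathrm{err}]\le\frac A{\sqrt{mD}}+\frac{4e^{-D}}{\sqrt m}\lesssim(MD)^{-1/3}.$$

Moreover $e_c/M\lesssim(MD)^{-1/3}$, and $(MD)^{-1/3}\lesssim(M\lambda)^{-1/3}+M^{-1/2}$. Lemma 4 concludes the proof. ∎

### A.3 Scheduled exploration

*Proof of the upper bound in Theorem 3.* Let $m=\lceil M^{2/3}C^{-1/3}\rceil$. Let $\ell\ge0$ be the largest integer with $2^\ell\le\min\{C,M/(Km)\}$. Draw independent levels $\ell_c\in\{0,\dots,\ell\}$ with $\mathbb P(\ell_c\ge j)=2^{-j}$ for $0\le j\le\ell$. Cohort $c$ tries each practice $m2^{\ell_c}$ times. Thus $e_c\le M$ and $\mathbb Ee_c=Km(1+\ell/2)$.

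Let $\bar v_{c,j}$ be the plug-in estimate from the first $m2^j$ rewards of each practice, and set

$$\hat v_c=\bar v_{c,0}+\sum_{j=1}^\ell2^j\,\mathbf 1\{\ell_c\ge j\}\,(\bar v_{c,j}-\bar v_{c,j-1}).$$

The levels are independent of the reward sequences, so $\mathbb E\hat v_c=\mathbb E\bar v_{c,\ell}$. By (3) and the choice of $\ell$, the bias is $\lesssim(Cm)^{-1/2}+M^{-1/2}$.

Again by (3), the expected squared sup norm of the $j$th summand is $\lesssim4^j\,2^{-j}/(m2^j)=1/m$. The same bound holds for $\bar v_{c,0}-v_c$. Applying (4) to each of these $\ell+1$ terms gives

$$\mathbb E[\mathrm{err}]\lesssim(\ell+1)\sqrt{\frac{\log2M}{Cm}}+\frac1{\sqrt M}.$$

We have $\ell+1\lesssim\log2M$ and $Cm\ge(CM)^{2/3}$. We also have $m/M\le(CM)^{-1/3}+1/M$. Lemma 4 concludes the proof. ∎

## B Theoretical analysis of the lower bounds

In every construction with two practices, practices $3,\dots,K$ are copies of the second.

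### B.1 Describing distributions by concave functions

A *profile* is a concave piecewise linear function $f:[0,1]\to[-2,2]$ with slopes in $[-2,2]$.

**Lemma 6.** *There are a constant $\gamma=\gamma(\alpha)>0$ and an affine map $f\mapsto\nu_f$ from profiles to distributions on $[0,1]$ such that $\mathrm{CVaR}_\alpha(\nu_f)=\gamma(4+\max f)$.*

*Proof.* Let $\delta=\min(\alpha,1-\alpha)/12$. Define $\Phi(q)=\delta(4+f(2q-1))$ on $[1/2,1]$, and extend it linearly to $[0,1/2]$ with $\Phi(0)=0$. Its slope lies in $[4\delta,12\delta]$ on the first half and in $[-4\delta,4\delta]$ on the second. So $\Phi$ is concave, with slopes in $[\alpha-1,\alpha]$.

Setting $F(q)=\alpha-\Phi'(q+)$ on $[0,1)$ and $F(1)=1$ therefore defines a distribution $\nu_f$. It depends affinely on $f$, and $\Phi_{\nu_f}=\Phi$. Formula (1) gives the claim with $\gamma=\delta/\alpha$. ∎

Consider an instance given by profiles $f_{ck}$. Let $\bar f$ be the average of the profiles used in the $CM$ trials. Define the *deficit*

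$$\Delta=\max_u\frac1C\sum_c\max_kf_{ck}(u)-\max_u\bar f(u)\ \ge0. \tag{5}$$

We claim that

$$r\ge\gamma\,\mathbb E\Delta-\frac1{2\alpha\sqrt{CM}}. \tag{6}$$

Indeed, in any instance, let $\bar\nu$ be the average of the distributions used in the trials. For each $x$, the difference $F_{\mathcal Y_T}(x)-F_{\bar\nu}(x)$ is an average of $CM$ martingale differences with variance at most $1/4$. By (1),

$$\mathbb E\big|\mathrm{CVaR}_\alpha(\mathcal Y_T)-\mathrm{CVaR}_\alpha(\bar\nu)\big|\le\frac1\alpha\int_0^1\mathbb E|F_{\mathcal Y_T}-F_{\bar\nu}|\le\frac1{2\alpha\sqrt{CM}}. \tag{7}$$

For a profile instance, $\bar\nu=\nu_{\bar f}$ and $\mathrm{OPT}-\mathrm{CVaR}_\alpha(\bar\nu)=\gamma\Delta$. This proves (6).

**Generating rewards from coins.** Suppose that $g+1$ and $g-1$ are profiles, and let $|\theta|\le1$. Since $f\mapsto\nu_f$ is affine, a reward with profile $g\pm\theta$ can be generated in two steps. Toss a coin $Z\in\{-1,1\}$ with mean $\theta$, then draw from $\nu_{g\pm Z}$. A trial thus reveals no more about $\theta$ than one coin does, whichever practice is used.

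### B.2 Three elementary bounds

Let $\varepsilon=1/(4\sqrt m)$ and let $\theta$ be uniform on $\{-\varepsilon,\varepsilon\}$. The Kullback–Leibler divergence between the two possible coins is at most $3\varepsilon^2$. By Pinsker's inequality, any guess of $\theta$ based on $m$ coins is wrong with probability at least $1/4$.

**Lemma 7.** *For every scheduled strategy:*

1. *some instance has $r\ge1/(2T)$;*
2. *some profile instance has $\mathbb E\Delta\ge1/(8\sqrt M)$;*
3. *some profile instance has $\mathbb E\Delta\ge(CM)^{-1/3}/12$.*

*Proof.* (1) Let one uniformly chosen practice give reward 1 in all cohorts, and let the others give 0. In expectation, at least half of the rewards of the first season are 0. The claim follows because $\mathrm{OPT}=1$ and the CVaR is at most the mean.

(2) Let $\varepsilon=1/(4\sqrt M)$. Give cohort $c$ the constant profiles $\pm\theta_c$, with the $\theta_c$ independent and uniform on $\{-\varepsilon,\varepsilon\}$. Each assignment in cohort $c$ is a guess of $\theta_c$ from at most $M$ of its coins. Each wrong guess adds $2\varepsilon/(CM)$ to $\Delta$, so $\mathbb E\Delta\ge\varepsilon/2$.

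(3) Let $m=\lceil(CM)^{2/3}\rceil$ and $\varepsilon=1/(4\sqrt m)$. Give all cohorts the profiles $\pm(u-\frac12+\theta)$, with one $\theta$ uniform on $\{-\varepsilon,\varepsilon\}$. The first term of (5) equals $\frac12+\varepsilon$.

Let $y$ be the fraction of trials whose sign differs from that of $\theta$. Then $\max\bar f$ equals $(1-2y)(\frac12+\varepsilon)$ if $y\le\frac12$, and $(2y-1)(\frac12-\varepsilon)$ otherwise. Hence $\Delta\ge\min(y,2\varepsilon)$.

The majority sign among the first $m$ trials is a guess based on at most $m$ coins. So $y\ge m/(2CM)$ with probability at least $1/4$, and the claim follows. ∎

### B.3 Two ingredients for the main bound

The first ingredient obtains a convex function with $2^L$ pieces from $L$ cohorts, although all profiles are concave. It uses the dyadic interpolants of a parabola, familiar from Yarotsky (2017).

Let $p(u)=u^2-u$. Let $P_i$, $P_i^{\rm ev}$ and $P_i^{\rm odd}$ be its piecewise linear interpolants on $\mathbb R$ at all, even and odd multiples of $2^{-i}$ respectively. These functions are convex. On $[0,1]$, their values and slopes lie in $[-1,1]$. A *cohort of level $i$* has the two profiles $-w_iP_i^{\rm ev}$ and $-w_iP_i^{\rm odd}$, where $w_i=\frac13(\frac23)^i$.

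**Lemma 8.** *On $[0,1]$,*

$$\sum_{i=0}^{L-1}\max\{-w_iP_i^{\rm ev},-w_iP_i^{\rm odd}\}=\Big(\frac23\Big)^LP_L .$$

*Proof.* Let $h=2^{-i}$ and consider a grid cell $[a,a+h]$. On this cell, the even and odd interpolants exceed $p$ by $(u-a)(a+2h-u)$ and $(u-a+h)(a+h-u)$, in some order. Their minimum is therefore linear on each half of the cell. It equals $p$ at the endpoints and $p+3h^2/4$ at the midpoint.

The function $3P_i-2P_{i+1}$ has the same properties, so it equals this minimum. The $i$th summand is thus $(\frac23)^{i+1}P_{i+1}-(\frac23)^iP_i$. The sum telescopes, and $P_0=0$ on $[0,1]$. ∎

The second ingredient is a pair of priors with matching moments, obtained by the duality argument of Lepski et al. (1999). Let $\psi(x)=\max(-1,\min(x,1))$. For a signed measure $\sigma$ on $[-1,1]$, let $Q_\sigma$ be the $\sigma$-mixture of the laws of $m$ independent coins with mean $\theta$.

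**Lemma 9.** *Let $D,m\ge1$ be integers and let $\varepsilon>0$. Suppose that $\rho=2D\varepsilon$ satisfies $\rho<1$ and $m\rho^2\le e^{-3}D$. Then there is a signed measure $\sigma$ on $[-\rho,\rho]$ such that $\omega=|\sigma|$ and $\omega\pm\sigma$ are probability measures, and*

$$\int\psi(\theta/\varepsilon)\,d\sigma\ge\frac14,\qquad\mathbb E_{Q_\omega}R^2\le e^{-D},\quad\text{where }R=\frac{dQ_\sigma}{dQ_\omega}.$$

*Proof.* Suppose that a polynomial $P$ of degree at most $D$ lies within $1/4$ of $\psi(\cdot/\varepsilon)$ on $[-\rho,\rho]$. By the mean value theorem, $P'(x)\ge3/(4\varepsilon)$ for some $|x|<\varepsilon\le\rho/2$. Bernstein's inequality gives the contradiction

$$|P'(x)|\le\frac{D\|P\|_\infty}{\sqrt{\rho^2-x^2}}\le\frac5{4\sqrt3\,\varepsilon}<\frac3{4\varepsilon}.$$

So $\psi(\cdot/\varepsilon)$ is at distance at least $1/4$ from these polynomials. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ of total variation 1 annihilates them and satisfies the first inequality. Its total mass is zero, so $\omega\pm\sigma$ are probability measures.

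Since $|R|\le1$, we have $\mathbb E_{Q_\omega}R^2\le\|Q_\sigma\|_1$. By Cauchy–Schwarz,

$$\|Q_\sigma\|_1^2\le2^m\sum_zQ_\sigma(z)^2=\iint(1+\theta\theta')^m\,d\sigma\,d\sigma=\sum_{j>D}\binom mj\Big(\int\theta^jd\sigma\Big)^2 .$$

The last sum is at most $\sum_{j>D}(m\rho^2)^j/j!\le e^{-3D}\exp(e^3m\rho^2)\le e^{-2D}$. ∎

### B.4 The main bound

**Proposition 10.** *For every coordinated strategy, some profile instance has $\mathbb E\Delta\gtrsim(M\lambda)^{-1/3}$.*

*Proof.* We construct a random instance and bound its average deficit.

**Choosing the parameters.** Let $N=\lfloor C/3\rfloor$. If $N<10240$, the claim follows from Lemma 7(3), since $\lambda\ge\log2$. Otherwise put

$$L=\min\Big\{\Big\lfloor\frac N{1024}\Big\rfloor,\ 10+\Big\lfloor\frac{\log_{24}M}3\Big\rfloor\Big\}\ge10,\qquad D=\Big\lceil\log\frac{4N}L\Big\rceil .$$

We have $N/L\lesssim1+C/\log2M$, so $D\lesssim\lambda$. It therefore suffices to obtain $\mathbb E\Delta\gtrsim(MD)^{-1/3}$. If $D>\sqrt M$, Lemma 7(2) does so. Assume now that $D\le\sqrt M$, and set

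$$\varepsilon=24^{-10}(MD)^{-1/3},\qquad m=\lceil M^{2/3}D^{-1/3}\rceil,\qquad\rho=2D\varepsilon .$$

Then

$$\varepsilon\le24^{-L},\qquad\varepsilon\le m/M\le1,\qquad\rho\le2\cdot24^{-10},\qquad m\rho^2\le8\cdot24^{-20}D .$$

Lemma 9 thus provides $\sigma$, $\omega$ and $R$.

**Constructing the instance.** Let $G$ be the set of multiples of $2^{-L}$ in $[0,1]$. Put $G_-=G\cap[0,\frac14]$ and $G_+=G\cap[\frac34,1]$. Draw a uniform sign $\xi$, and then $U$ uniformly in $G_\xi$. Independently, draw independent uniform signs $s_{cu}$ for $c\le N$ and $u\in G$. Given these variables, draw $\theta_1,\dots,\theta_N$ independently, with $\theta_c\sim\omega+s_{cU}\sigma$.

Let $b_c$ interpolate linearly the values $b_c(u)=\varepsilon s_{cu}$ on $G$. Put $\kappa=(\frac23)^L\lfloor N/L\rfloor/N$. The instance consists of:

- $N$ *signal* cohorts, with profiles $-\kappa P_L\pm(b_c+\theta_c)$;
- $N$ *decision* cohorts, with profiles $a_\pm(u)=\min\{\pm(2u-1),\frac12\}$;
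- $\lfloor N/L\rfloor$ cohorts of each level $0,\dots,L-1$;
- the remaining cohorts, with profile 0 for every practice.

We check that the signal functions are profiles. On $G$, the second differences of $b_c$ have size at most $4\varepsilon$. Those of $\kappa P_L$ equal

$$2\kappa4^{-L}\ge6^{-L}/L\ge4\cdot24^{-L}\ge4\varepsilon .$$

So $-\kappa P_L\pm b_c$ is concave. Its slopes have size at most $\kappa+2^{L+1}\varepsilon\le2$, and its values have size at most $\frac14+\varepsilon\le1$. Adding any constant in $[-1,1]$ therefore gives a profile. In particular, the rewards of signal cohort $c$ can be generated from the signs and from coins with mean $\theta_c$.

**Locating the best threshold.** Define

$$W(u)=\frac1N\sum_{c\le N}|b_c(u)+\theta_c| .$$

For $u\in G$,

$$|b_c(u)+\theta_c|=\max(|\theta_c|,\varepsilon)+\varepsilon\,s_{cu}\,\psi(\theta_c/\varepsilon).$$

The first term does not depend on $u$. Given $U$, the variables $s_{cu}\psi(\theta_c/\varepsilon)$ are independent across $c$ and lie in $[-1,1]$. Their mean is at least $1/4$ if $u=U$, and is 0 otherwise.

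By Hoeffding's inequality, their average deviates from its mean by $1/16$ in a given direction with probability at most $e^{-N/512}\le e^{-2L}$. Since $(2^L+1)e^{-2L}\le1/8$, the event

$$\mathcal E=\{W(u)\le W(U)-\varepsilon/8\ \text{ for all }u\in G\setminus\{U\}\}$$

has probability at least $7/8$.

The function $W$ is convex between consecutive grid points. On $\mathcal E$ we therefore have $W\le W(U)$ everywhere. We also have $W\le W(U)-\varepsilon/8$ on the closed half of $[0,1]$ that does not contain $U$.

**Lower bounding the deficit.** By Lemma 8, the best profiles of the level cohorts at a point $u$ sum to $N\kappa P_L(u)$. Those of the signal cohorts sum to $-N\kappa P_L(u)+NW(u)$. The terms in $P_L$ cancel. Taking $u=U$ shows that the first term of (5) is at least $\frac NC(W(U)+\frac12)$.

Let $y$ be the fraction of the $NM$ trials in decision cohorts that use $a_{-\xi}$. For every $u$,

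$$\frac CN\,\bar f(u)\le W(u)+(1-y)\,a_\xi(u)+y\,a_{-\xi}(u).$$

Suppose that $\mathcal E$ holds. On the half containing $U$ we have $a_{-\xi}\le0$, so the right side is at most $W(U)+(1-y)/2$. On the other half it is at most $W(U)-\varepsilon/8+\frac12$. Since $N/C\ge1/4$,

$$\Delta\ge\frac14\min\Big\{\frac y2,\frac\varepsilon8\Big\}\qquad\text{on }\mathcal E. \tag{8}$$

**Upper bounding the early information.** Let $X$ consist of all the signs $s_{cu}$ and of the vectors $Z_c$ of the first $m$ coins of each signal cohort. Let $\mathbb P_\pm$ be the law of $X$ given $\xi=\pm$. Let $\mathbb P_0$ be the law under which the signs are uniform, the $Z_c$ have law $Q_\omega$, and all of them are independent.

Given $U=u$, the density of $X$ with respect to $\mathbb P_0$ is

$$\Lambda_u=\prod_{c\le N}\big(1+s_{cu}R(Z_c)\big).$$

Averaging over the signs gives $\mathbb E_0[\Lambda_u\Lambda_{u'}]=1$ for $u\ne u'$. It also gives

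$$\mathbb E_0\Lambda_u^2\le(1+e^{-D})^N\le e^{L/4}.$$

The density of $\mathbb P_\pm$ is the average of $\Lambda_u$ over $G_\pm$, a set with at least $2^{L-2}$ points. Since $L\ge10$,

$$\chi^2(\mathbb P_\pm\,\|\,\mathbb P_0)\le e^{L/4}\,2^{2-L}\le\frac1{16}.$$

Each of $\mathbb P_+$ and $\mathbb P_-$ is thus within $1/8$ of $\mathbb P_0$ in total variation. Every guess of $\xi$ from $X$ is therefore wrong with probability at least $3/8$.

**Concluding.** Under a coordinated strategy, all cohorts advance at the same pace. The first $m$ assignments in each decision cohort are hence made after observing fewer than $m$ trials of each signal cohort. They can be generated from $X$ and independent randomness.

The majority sign among these $Nm$ assignments is a guess of $\xi$. With probability at least $3/8$, at least half of them use $a_{-\xi}$, and then $y\ge m/(2M)\ge\varepsilon/2$. This event and $\mathcal E$ hold together with probability at least $1/4$. By (8), $\mathbb E\Delta\ge\varepsilon/128$ on average over the random instance, and hence for some instance. ∎

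### B.5 Completing the proofs

*Proof of the lower bounds in Theorems 2 and 3.* Put $S=M^{-1/2}+(M\lambda)^{-1/3}$ for coordinated strategies, and $S=M^{-1/2}+(CM)^{-1/3}$ for scheduled strategies. By Lemma 7, Proposition 10 and (6), there is $c_0=c_0(\alpha)>0$ such that every strategy in the class has worst-case regret at least

$$\max\Big\{\frac1{2T},\ c_0S-\frac1{2\alpha\sqrt{CM}}\Big\}. \tag{9}$$

Since $\lambda\le2C$, we have $S\ge(2CM)^{-1/3}$ in both cases. If $CM$ exceeds a constant depending on $\alpha$, the second entry of (9) is therefore at least $c_0S/2$. Otherwise $T$ is bounded, and $1/(2T)\gtrsim1\gtrsim S$. In either case, (9) is $\gtrsim1/T+S$. ∎

*Proof of Proposition 1.* The upper bound is $r\le1$. For the lower bound, let $N=\lfloor C/2\rfloor$ and draw a uniform sign $\xi$. Give $N$ cohorts the two profiles $\pm(2u-1)$. Give $N$ other cohorts the profile $\xi(2u-1)$ for every practice. If one cohort remains, give it the profile 0.

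Let $y$ be the fraction of trials in the first group that use the sign $-\xi$. Under an independent strategy, the assignments in this group are independent of $\xi$, so $\mathbb Ey=1/2$. We have $\bar f(u)=\frac NC(2-2y)\,\xi\,(2u-1)$, and the first term of (5) is $2N/C$. Hence $\mathbb E\Delta=N/C\ge1/3$.

By (6) and Lemma 7(1), the bound (9) holds with $\gamma/3$ in place of $c_0S$. The same two cases show that it is bounded below by a positive constant depending only on $\alpha$. ∎
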